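\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tO}{\tilde O}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}

\title{\LARGE\bf Noisy Swarm Tracking of a Uniform Demand: Foldy's Law in Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that service a static uniform demand on the unit torus in two or three dimensions, each disturbed by independent noise of diffusivity $\nu$. The running cost is the squared Wasserstein distance to the demand plus $\alpha$ times the mean squared control. We find, with the exact constant, how much optimal feedback saves over the random matching cost of uncontrolled agents. The result holds when the length $\ell=(\nu\sqrt\alpha)^{1/2}$ is at most $1$ and exceeds the agent spacing by a sufficiently large power of $\log N$. In the plane, the optimal long-run cost is $(\log(1+N\ell^2)+O(\log\log N))/(4\pi N)$ for all $\ell\le1$. The barycentric form of the feedback that is optimal for a noiseless continuum swarm costs at least twice this, up to an error of the same order. In three dimensions, as $\ell\to0$ within the stated range, the saving is $(0.0343\ldots+o(1))/(N\ell)$, which is Foldy's law for the charged Bose gas.
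\end{abstract}

\section{Introduction}

Continuum models make the control of large swarms tractable. Emerick and Bamieh \cite{EB} proposed one in which a swarm pays the squared Wasserstein distance to a demand, together with a quadratic cost of motion. For a static demand they showed that the optimal feedback points along the optimal transport map. They closed by asking how such solutions stand up to noise and to the error of replacing finitely many agents by a density.

These two effects must be studied together. Suppose that the demand is uniform. A noisy continuum swarm then costs nothing, because diffusion preserves the uniform density. A finite noiseless swarm settles in a regular pattern. A finite noisy swarm, however, keeps developing clumps and gaps at every scale, and the controller must decide which of them are worth removing.

Earlier work approaches this question from two sides. The first is control theory. Spatially invariant linear-quadratic (LQ) problems decouple by frequency \cite{BPD}, and the coherence of noisy formations of labeled vehicles depends strongly on dimension \cite{BJMP}. For nonlinear mean-field control, Daudin, Delarue and Jackson \cite{DDJ} and Munoz \cite{Munoz} studied the rate at which the $N$-agent value converges. Munoz found the optimal rates in dimensions $n\ge2$ for costs that are Lipschitz in $\W_1$, at a fixed noise level. In particular, he showed that control cannot remove the planar logarithm in that setting.

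The second side is random matching, which describes the uncontrolled swarm \cite{AKT,GT}. Caracciolo et al.\ \cite{CLPS} predicted the planar constant $1/4\pi$ by replacing the Wasserstein cost with a Coulomb energy. Ambrosio, Stra and Trevisan \cite{AST} proved it, and Goldman, Huesmann and Otto \cite{GHO} sharpened the error. Fluctuations are studied in \cite{FM}. These results concern independent points, whereas feedback creates correlations.

We connect the two sides through the charged Bose gas. Its ground state energy at high density was computed by Foldy \cite{Foldy} and established by Lieb and Solovej \cite{LS,Sol}. The optimal swarm is the ground state of a Bose gas whose interaction is a transport cost, and we prove that it obeys the same law. To our knowledge, this is the first determination with exact constants of the value of feedback for this cost. For a uniform demand on the torus, our contributions are:
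\begin{itemize}
\item A formula for the optimal long-run cost in dimensions two and three, in terms of the random matching cost, for noise lengths from polylogarithmically above the agent spacing up to the size of the domain.
\item An explicit pairwise feedback that attains this cost, to the same accuracy, on a long finite horizon from independent uniform positions.
\item A proof that in the plane the barycentric form of the feedback of \cite{EB} loses at least a factor of two at leading order.
\end{itemize}
The next section states these results precisely, and the remaining sections prove them.

\section{Problem Formulation and Main Result}

Let $n\in\{2,3\}$, and let the demand $D$ be the uniform probability measure on $\R^n/\Z^n$. A configuration $x=(x_1,\dots,x_N)$ has resource distribution $R_x=\frac1N\sum_i\delta_{x_i}$. The assignment cost of a distribution $\mu$ is $\A(\mu)=\W_2^2(\mu,D)$. Each agent has a velocity input $u_i$ and is disturbed by its own Brownian motion $B_i$.

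\begin{problem}[Noisy Finite Swarm]\label{prob}
Given $\nu,\alpha>0$, find
\begin{equation}
\begin{aligned}
\lambda=\inf_u\ \limsup_{T\to\infty}\ &\frac1T\,\E\int_0^T\Big(\A(R_{X(t)})+\frac\alpha N\sum_i|u_i|^2\Big)dt\\
\text{s.t.}\quad&dX_i=u_i\,dt+\sqrt{2\nu}\,dB_i ,
\end{aligned}
\end{equation}
where $u$ ranges over all adapted, locally square-integrable controls.
\end{problem}

With $u=0$ the cost is the \emph{random matching cost} $w=\E\A(R_X)$ of $N$ independent uniform points. The parameters $\nu$ and $\alpha$ will enter only through the \emph{noise length} $\ell$, and we write $\omega$ for the number of agents in a cube of that size:
\[
\ell=(\nu\sqrt\alpha)^{1/2},\qquad \omega=N\ell^n .
\]

\subsection{Main Result}

For nonzero $k\in2\pi\Z^n$ define
\begin{equation}
\beta_k=\sqrt{1+\ell^4|k|^4}-\ell^2|k|^2,\qquad
\Gamma=\frac1N\sum_{k\ne0}\frac{\beta_k^2}{|k|^2}.
\end{equation}
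Fix a smooth radial function $S$ with values in $[0,1]$, equal to $1$ for $|k|\le1$ and to $0$ for $|k|\ge2$. Put $1/r=\lceil\ell^{-5/7}N^{2/(7n)}\rceil$. The \emph{pairwise feedback} is
\begin{equation}\label{pair}
u_i=-\frac1{N\sqrt\alpha}\sum_j\nabla\Phi(X_i-X_j),\qquad
\Phi(x)=\sum_{k\neq0}\frac{\beta_kS(rk)}{|k|^2}\,e^{ik\cdot x}.
\end{equation}

\begin{thm}\label{main}
Let $n\in\{2,3\}$. There is a constant $C$ such that, if $N\ge C$, $\ell\le1$ and $\omega\ge(\log N)^C$, then
\begin{equation}\label{maineq}
\big|\lambda-(w-\Gamma)\big|\ \le\ \frac{\ell^{2-n}}N\,(\log N)^C\,\omega^{-1/(14n)} .
\end{equation}
The same bound holds with $\lambda$ replaced by the expected average cost over $[0,N\sqrt\alpha]$ of the feedback \eqref{pair}, started from independent uniform positions.
\end{thm}

\begin{cor}\label{cor}
There is a constant $C'$ with the following properties.

(a) If $n=2$, $N\ge C'$ and $0<\ell\le1$, then
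\[
\Big|N\lambda-\frac1{4\pi}\log(1+N\ell^2)\Big|\le C'\log\log N .
\]

(b) If $n=3$, then along any sequence with $N\to\infty$, $\ell\to0$ and $\omega\ge(\log N)^{C'}$,
\[
N\ell\,(w-\lambda)\ \longrightarrow\ \frac{\mathrm B(3/4,3/2)}{2\sqrt2\,\pi^2}=0.0343\ldots,
\]
where $\mathrm B$ is the beta function.
\end{cor}

After a change of units, the constant in (b) is Foldy's constant \cite[Theorem 1.1]{LS}.

Our last result concerns the infinite-horizon form of the feedback of \cite{EB}. We apply it to finitely many agents through the barycentric map, as suggested in \cite{EJB}. Let $M$ be the optimal map from $D$ to $R_X$, and read $M(y)-y$ as the shortest displacement. The \emph{geodesic feedback} steers each agent toward the center of the demand assigned to it:
\begin{equation}\label{geo}
u_i=-\frac N{\sqrt\alpha}\int_{M^{-1}(X_i)}(M(y)-y)\,dD(y).
\end{equation}

\begin{thm}\label{two}
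Let $n=2$. There is a constant $C$ such that, for $N\ge C$ and $\ell\le1$, the long-run cost of \eqref{geo} is at least $2\lambda-C(\log\log N)/N$.
\end{thm}

For a designer, the factor $\beta_k$ is a low-pass filter. Density errors on scales much larger than $\ell$ should be corrected at the rate $1/\sqrt\alpha$ found in \cite{EB}. Those on much smaller scales should be left to diffusion. In the plane, if $\ell=N^{-b}$ with $0\le b<1/2$, then $\lambda/w\to1-2b$. For $b<1/4$, the geodesic feedback is therefore asymptotically worse than no control at all.

The formula $w-\Gamma$ can be guessed by replacing $\A$ with a Coulomb energy and solving one scalar LQ problem per frequency (see the Appendix). The difficulty is that this replacement is inaccurate, since the Coulomb energy of points is infinite. Moreover, in three dimensions $w$ has order $N^{-2/3}$ and comes mostly from the scale of the agent spacing, where transport is fully nonlinear. The saving $\Gamma$ is much smaller than that. We must show that no feedback can profitably change the nonlinear part of the cost, without being able to compute that part.

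\section{Ground-State Formulation of Problem}

\subsection{Units and Conventions}

Multiply lengths by $L=N^{1/n}$ and divide times by $\sqrt\alpha$. This multiplies costs by $L^2$. We keep the same symbols, so that the torus now has side $L$ and
\[
\alpha=1,\qquad \nu=\ell^2,\qquad \ell=\omega^{1/n}\le L,\qquad \tfrac12\ell^{5/7}\le r\le\ell^{5/7},\qquad L/r\in\Z .
\]
We write $a\lesssim b$ if $a\le C(\log N)^Cb$, and $\tO(b)$ for a quantity whose absolute value is $\lesssim b$. The estimate \eqref{maineq} becomes
\begin{equation}\label{goal}
\lambda=w-\Gamma+\tO(\varepsilon),\qquad \varepsilon=\ell^{2-n-1/14}.
\end{equation}
We assume $\ell\ge(\log N)^{C_0}$, where $C_0$ is chosen last, so that negative powers of $\ell$ absorb logarithms. ``With high probability'' means outside an event of probability $N^{-100}$. Everything that we integrate over such an event has second moment at most $N^{20}$, so these contributions are negligible.

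Integrals and $L^p$ norms refer to the probability measure $D$, and functions are identified with measures through $D$. The Fourier coefficients of $\sigma$ are $\sigma_k$, for $k\in(2\pi/L)\Z^n$. Sums omit $k=0$ unless stated otherwise, and $q=|k|^2$. The operator $G$ has symbol $1/q$ and annihilates constants. The operator $S_t$ has symbol $S(tk)$, and $S=S_1$. We use three standard facts.

\begin{itemize}
\item[(F1)] Let $g$ have spectrum in $|k|\le C/s$. Then $\|\nabla g\|_\infty\le C\|g\|_\infty/s$. If $\mu(Q)\le CD(Q)$ for all cubes $Q$ of a grid of side $s$, then $\int|g|^2d\mu\le C\|g\|_2^2$. (Apply the Sobolev inequality on each cube.)
\item[(F2)] A multiplier supported in $\kappa/2\le|k|\le2\kappa$, whose derivatives of order $j$ are bounded by $C_jb\kappa^{-j}$, has a kernel of $L^1$ norm at most $Cb$. Summing over dyadic $\kappa$ gives $\|\nabla^2GS\sigma\|_\infty\lesssim\|\sigma\|_\infty$.
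\item[(F3)] For $m$ independent uniform points in a cube of side $s$, the expected squared Wasserstein distance to the uniform law is at most $Cs^2m^{-2/n}\log(1+m)$ \cite{AKT,GT}. In particular $\lambda\le w\lesssim1$.
\end{itemize}

The \emph{density error} $\eta=R_X-D$ satisfies
\begin{equation}\label{ito}
d\eta=(\nu\Delta\eta-\nabla\cdot j)\,dt+dZ,\qquad j=\frac1N\sum_iu_i\delta_{X_i},\qquad
\langle g,dZ\rangle=\frac{\sqrt{2\nu}}N\sum_i\nabla g(X_i)\cdot dB_i .
\end{equation}
We write $\M=\E\frac1N\sum_i|u_i|^2$ for the motion cost.

\subsection{The Ground State}

Let $I(f)=\int|\nabla f|^2/f$ be the Fisher information of a density $f$ on configurations. The following facts are classical; the logarithmic transformation is used in related problems in \cite{DDJ,Munoz}.

\begin{lem}\label{ground}
We have $\lambda=\min_f\{\E_f\A+\nu^2I(f)/N\}$, so $\lambda$ is nondecreasing in $\ell$. The minimizer $f$ is translation invariant. It is the stationary law of the bounded optimal feedback $u=\nu\nabla\log f$, for which $\M=\nu^2I(f)/N$.

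For any bounded control started from independent uniform positions, the time-averaged law $\bar f$ on $[0,T]$ satisfies $\nu^2I(\bar f)/N\le\bar\M$, where $\bar\M$ is the average motion cost. In particular, the average total cost is at least $\lambda$.
\end{lem}

\begin{proof}
The function $x\mapsto\A(R_x)$ is Lipschitz. Hence $-(4\nu^2/N)\Delta+\A$ has a unique normalized positive ground state $\Psi\in C^2$, with energy $\lambda_0$, and uniqueness makes $\Psi$ translation invariant. Set $f=\Psi^2$ and $H=-(4\nu/N)\log\Psi$. Then $\nu\Delta H-\frac N4|\nabla H|^2+\A=\lambda_0$. By It\^o's formula, the running cost plus the drift of $H(X)$ equals $\lambda_0+\frac1N|u-\nu\nabla\log f|^2$. As $H$ is bounded, $\lambda=\lambda_0$ and this feedback is optimal. The variational formula is the Rayleigh principle.

For the last part, the law $f_t$ solves $\partial_tf_t=\nu\Delta f_t-\nabla\cdot(f_t\,\E[u|X])$ with $f_0=1$. The entropy balance and the Cauchy--Schwarz inequality give
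\[
\nu\int_0^TI(f_t)\,dt\le\Big(\int_0^T\E|u|^2dt\Big)^{1/2}\Big(\int_0^TI(f_t)\,dt\Big)^{1/2}.
\]
Convexity of $I$ completes the proof.
\end{proof}

\section{The Geometric Picture}

We now separate the assignment cost into a Coulomb energy and a remainder that feedback can hardly change. Three scales appear: the agent spacing $1$, the cell size $r$, and the noise length $\ell$.

\subsection{The Particle Setting}

Let $\mu$ be an empirical measure and let $M$ be the optimal map from $D$ to $\mu$. There are Kantorovich potentials $\varphi,\psi$ with
\[
\varphi(x)=\min_{y\in\R^n}\big(|x-y|^2-\psi(y)\big),\qquad \A(\mu)=\int\varphi\,d\mu+\int\psi .
\]
Here $\psi$ is periodic, $|y|^2-\psi(y)$ is convex, and $\nabla\psi(y)=2(y-M(y))$ almost everywhere \cite{San}. Thus $\|\nabla\psi\|_2^2=4\A(\mu)$. We normalize $\int\psi=0$, which determines $\psi$. Part (c) of the next lemma is in the spirit of the dual estimates of \cite{AST}.

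\begin{lem}\label{pot}
Let $h$ be smooth with $\|\nabla^2h\|_\infty\le\delta$.

(a) $\big|\frac12\int\nabla\psi\cdot\nabla h+\langle h,\mu-D\rangle\big|\le\frac\delta2\A(\mu)$.

(b) $\|\varphi+\psi\|_1\le C\A(\mu)$.

(c) If $\delta$ is below a dimensional constant, then for every probability measure $\mu'$,
\[
\A(\mu')\ge\A(\mu)+\langle\varphi+h,\mu'-\mu\rangle-\tfrac14\|\nabla h\|_2^2-C\delta\big(\A(\mu)+\A(\mu')+\|\nabla h\|_2^2\big).
\]
\end{lem}

\begin{proof}
(a) Expand $h(M(y))-h(y)$ to first order and integrate.

(b) Fix $x$, let $y$ attain the minimum defining $\varphi(x)$, and put $t=|x-y|$. Then $x$ is a subgradient at $y$ of the convex function $\frac12(|\cdot|^2-\psi)$, whose gradient is $M$. For almost every $y'$ within distance $t/4$ of $(x+y)/2$, monotonicity gives
\[
(M(y')-y')\cdot(y'-y)\ge(x-y')\cdot(y'-y)\ge\tfrac3{16}t^2 .
\]
Since $|y'-y|\le3t/4$, we get $|M(y')-y'|\ge t/4$. Therefore $t\le C\psi^\ast(x)$, where $\psi^\ast$ is the Hardy--Littlewood maximal function of $|\nabla\psi|$. Semiconcavity of $\psi$ gives, for almost every $x$,
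\[
0\ge\varphi(x)+\psi(x)=t^2+\psi(x)-\psi(y)\ge-t\,|\nabla\psi(x)| .
\]
Integrate and apply the maximal inequality in $L^2$.

(c) Put $Y_t(y)=y+\frac t2\nabla h(y)$. Integrate $\varphi(x)+\psi(Y_1(y))\le|x-y-\frac12\nabla h(y)|^2$ against an optimal plan between $\mu'$ and $D$. Expanding $h$ as in (a) gives
\[
\int\varphi\,d\mu'+\int\psi\circ Y_1\le(1+\tfrac\delta2)\A(\mu')-\langle h,\mu'-D\rangle+\tfrac14\|\nabla h\|_2^2 .
\]
For $t\in[0,1]$, the map $Y_t$ is a diffeomorphism with Jacobian $1+O(\delta)$, and $|\nabla h\circ Y_t-\nabla h|\le\delta|\nabla h|$. Differentiating in $t$ and changing variables,
\[
\int\psi\circ Y_1\ge\int\psi+\tfrac12\int\nabla\psi\cdot\nabla h-C\delta\|\nabla\psi\|_2\|\nabla h\|_2 .
\]
Now use (a) and $\int\psi=\A(\mu)-\int\varphi\,d\mu$.
\end{proof}

\subsection{The Cell Setting}

Divide the torus into \emph{cells} of side $r$, and let $\Pi$ average over each cell. A \emph{profile} is a possible value of $\Pi\eta$. It has mean zero and records the number of agents in each cell. Let $F(\sigma)$ be the expected assignment cost when the numbers of agents are given by the profile $\sigma$ and the agents are independent and uniform within their cells.

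The next lemma says that, at modest motion cost, feedback can only exploit the profile. It plays the role of the Neumann localization in \cite{LS}.

\begin{lem}\label{cells}
For every density $f$ on configurations,
\[
\big|(\E_f\A)^{1/2}-(\E_fF(\Pi\eta))^{1/2}\big|\le Cr^2\sqrt{I(f)/N}.
\]
\end{lem}

\begin{proof}
Condition on the cell of each agent. The uniform law on a product of cells is the image of a standard Gaussian under an $r$-Lipschitz map. It therefore satisfies the logarithmic Sobolev and Talagrand inequalities with constants $Cr^2$ (see \cite{OV}). So the squared Wasserstein distance from the conditional law to this uniform law is at most $Cr^4$ times the conditional Fisher information. The latter averages to $I(f)$. Finally, $x\mapsto\A(R_x)^{1/2}$ is $N^{-1/2}$-Lipschitz.
\end{proof}

Define the Coulomb form $\Q(\sigma,\sigma')=\langle\sigma,GS\sigma'\rangle$, with $\Q(\sigma)=\Q(\sigma,\sigma)$. Extend it to a Hermitian form and set $a_k=\Q(\Pi e^{ik\cdot x})$. If the joint law of $\sigma,\sigma'$ is invariant under all translations, then different frequencies are uncorrelated, so
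\begin{equation}\label{diag}
\E\,\Q(\Pi\sigma,\Pi\sigma')=\sum_ka_k\operatorname{Re}\E\,\overline{\sigma_k}\sigma'_k .
\end{equation}
In particular, independent uniform points have $\E\Q(\Pi\eta)=\bar a:=\frac1N\sum_ka_k$.

\begin{lem}\label{weights}
We have $a_k\le n/q$, $|a_k-1/q|\le Cr^2$ and $\bar a\lesssim r^{2-n}$. For $s\le r$, we have $\frac1N\sum_{|k|>1/s}a_k\lesssim sr^{1-n}$.
\end{lem}

\begin{proof}
Let $\pi_k=\prod_j\big(\sin(k_jr/2)/(k_jr/2)\big)^2$, and write $k'\equiv k$ if $k'-k\in(2\pi/r)\Z^n$. The numbers $\pi_k$ sum to $1$ over each of the $N/r^n$ classes, with $k=0$ included. Computing the Fourier series of $\Pi e^{ik\cdot x}$ gives
\[
a_k=\pi_k\sum_{0\ne k'\equiv k}\pi_{k'}\frac{S(k')}{|k'|^2}.
\]
The factor belonging to the largest coordinate of $k$ shows that $\pi_k\le n|k'|^2/q$ for $k'\equiv k$. Hence $a_k\le n/q$, which also gives the second bound for $|k|\ge1/r$. For $|k|<1/r$, use $\pi_k\ge1-Cr^2q$ and the fact that all other $k'\equiv k$ have $|k'|\ge1/r$.

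Summing over $k$ gives $\bar a\le\frac1N\sum_{k'}\pi_{k'}|k'|^{-2}\lesssim r^{2-n}$, on splitting the sum at $|k'|=1/r$. Finally, within any class, the terms with $|k|>1/s$ satisfy $\sum\pi_k\le Cs/r$, by the tail bound for $\sum_m m^{-2}$ in one coordinate.
\end{proof}

\subsection{Correspondence Between Costs}

The following proposition is the main geometric step. When both profiles are small, taking $\zeta=\sigma'$ shows that $F-\Q$ is nearly constant. The lower bound on $\lambda$ also needs the case of arbitrary $\sigma'$.

\begin{prop}\label{compare}
Let $\sigma,\sigma'$ be profiles and let $\zeta$ be a function of mean zero. Suppose that $\|\sigma\|_\infty,\|\zeta\|_\infty\le\delta\lesssim r^{-n/2}$. Then
\begin{equation}\label{cmp}
F(\sigma')-F(\sigma)\ge2\Q(\zeta,\sigma')-\Q(\zeta)-\Q(\sigma)-\mathcal E,
\end{equation}
where
\[
\mathcal E\lesssim\|\sigma'\|_1\big(1+F(\sigma)\big)+\delta\big(1+F(\sigma)+F(\sigma')+\Q(\sigma)+\Q(\zeta)\big).
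\]
\end{prop}

\begin{proof}
Let $\sigma^\circ$ be the translate of $\sigma$ by a uniformly random vector of the cell lattice. Then $\E\sigma^\circ=0$. Draw a configuration $X$ with profile $\sigma^\circ$, uniformly within cells. In each cell, add independent uniform points or delete a uniformly chosen subset, so as to obtain a configuration $X'$ with profile $\sigma'$. The expected assignment costs of $X$ and $X'$ are $F(\sigma)$ and $F(\sigma')$. Let $\varphi,\psi$ be the potentials of $R_X$.

On each cell, let $c$ be the squared Wasserstein distance between the normalized empirical measure of $X$ in that cell and the uniform law on it. Each cell contains at least $r^n/2$ points, so $\E c\lesssim1$ by (F3). Since $\varphi(x)+\psi(y)\le|x-y|^2$, the average of $\varphi$ over the points of $X$ in a cell is at most $c-\Pi\psi$. The spatial average of $\varphi$ over the cell is at least $-\Pi\psi-\Pi|\varphi+\psi|$. Apply the first bound to deleted points and the second to added points:
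\[
\E\langle\varphi,R_{X'}-R_X\rangle\ge-\E\langle\psi,\sigma'-\sigma^\circ\rangle-\E\int(|\sigma'|+\delta)\big(c+|\varphi+\psi|\big).
\]
The law of $X$ is invariant under the cell lattice. Hence $\E\Pi\psi$ and $\E\Pi(c+|\varphi+\psi|)$ are constant functions. It follows that $\E\langle\psi,\sigma'\rangle=0$. By Lemma~\ref{pot}(b), it also follows that the last term is $\lesssim(\|\sigma'\|_1+\delta)(1+F(\sigma))$.

Set $g=2GS\sigma^\circ$, so that $\|\nabla^2g\|_\infty\lesssim\delta$ by (F2). We have $\langle\psi,S\sigma^\circ\rangle=\frac12\int\nabla\psi\cdot\nabla g$ and $\|\psi-S\psi\|_1\le C\|\nabla\psi\|_1$. Given $\sigma^\circ$, the mean of $R_X-D$ is $\sigma^\circ$. Lemma~\ref{pot}(a) therefore gives
\[
\E\langle\psi,\sigma^\circ\rangle=-\E\langle g,\sigma^\circ\rangle+\tO\big(\delta(1+F(\sigma))\big)=-2\Q(\sigma)+\tO\big(\delta(1+F(\sigma))\big).
\]

Now let $h=2GS\zeta$, and apply Lemma~\ref{pot}(c) with $h-g$ in place of $h$. Since $\sigma^\circ$ and $g$ have zero expectation, the cross terms vanish:
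\[
\E\Big[\langle h-g,R_{X'}-R_X\rangle-\tfrac14\|\nabla(h-g)\|_2^2\Big]
=\langle h,\sigma'\rangle-\tfrac14\|\nabla h\|_2^2+\E\Big[\langle g,\sigma^\circ\rangle-\tfrac14\|\nabla g\|_2^2\Big].
\]
As $0\le S\le1$, we have $\|\nabla h\|_2^2\le4\Q(\zeta)$ and $\|\nabla g\|_2^2\le4\Q(\sigma)$. So the right side is at least $2\Q(\zeta,\sigma')-\Q(\zeta)+\Q(\sigma)$. Adding the estimate for the term involving $\varphi$ proves \eqref{cmp}.
\end{proof}

\section{Arbitrary Feedback / Lower Bound}

In this section, $(X(t))_{t\in\R}$ is a stationary process driven by a bounded feedback that commutes with translations. We assume that its law is translation invariant and that $\E\A\lesssim1$. Quantities without a time argument are evaluated at time $0$.

To use Proposition~\ref{compare}, we need a test function $\zeta$ that is uniformly small whatever the feedback does. We obtain it by passing the noise, rather than the state, through the ideal linear closed loop. This is a dual certificate built from the noise, as in pathwise stochastic control \cite{Rogers}.

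\begin{prop}\label{cert}
Let $s\ge1$ with $L/s\in\Z$. For $0<|k|\le1/s$, let $0\le b_k=b_{-k}\lesssim1$, and set
\[
\gamma_k=\sqrt{\nu^2q^2+b_k}-\nu q,\qquad \Gamma_b=\frac1N\sum_{|k|\le1/s}\frac{\gamma_k^2}q .
\]
There is a real random field $z$ with spectrum in $0<|k|\le1/s$, jointly translation invariant with $X$, such that $\E|z_k|^2\le1/N$ and
\begin{equation}\label{subg}
\mathbb P\big(|\langle g,z\rangle|>t\|g\|_2/\sqrt N\big)\le2e^{-t^2/C}\quad\text{for all $g$ and $t>0$}.
\end{equation}
Moreover, there are numbers $\theta\in[0,1]$ and $\Xi\ge0$, with $1-\theta\lesssim s^{-2}$ and $\sqrt\M\le\sqrt\Xi+\tO(\sqrt{\Gamma_b})$, such that
\begin{equation}\label{certeq}
\M+\sum_{|k|\le1/s}\frac{b_k}q\,\E\big(2\operatorname{Re}\overline{z_k}\eta_k-|z_k|^2\big)
=\frac\theta N\sum_{|k|\le1/s}\frac{b_k-\gamma_k^2}q+\Xi+\tO(\Gamma_b/s).
\end{equation}
\end{prop}

\begin{proof}
Take a grid of side $s$ with an independent uniform shift. Call one of its cubes $Q$ crowded if $R_X(Q)>2\cdot3^nD(Q)$. Any transport to $D$ moves at least half the mass of a crowded cube a distance at least $s$. So crowded cubes carry total mass at most $2\A/s^2$. Let $\chi_i(t)$ be $0$ if agent $i$ is in a crowded cube and $1$ otherwise. Then $\theta=\E\frac1N\sum_i\chi_i$ satisfies $1-\theta\lesssim s^{-2}$.

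Define $\tilde Z$ as $Z$ in \eqref{ito}, with $\chi_i\,dB_i$ in place of $dB_i$. Put
\[
\rho_k=\nu q+\gamma_k,\qquad z_k(t)=\int_{-\infty}^te^{-\rho_k(t-t')}\,d\tilde Z_k(t')\qquad(0<|k|\le1/s).
\]
Let $g^t$ have Fourier coefficients $e^{-\rho_kt}g_k$ on these frequencies and zero elsewhere. Then $\langle g,z\rangle$ is a stochastic integral. By (F1), its quadratic variation is at most
\begin{equation}\label{qv}
\frac{C\nu}N\int_0^\infty\|\nabla g^t\|_2^2\,dt\le\frac CN\|g\|_2^2 .
\end{equation}
The exponential martingale inequality gives \eqref{subg}.

Let $p$ be the multiplier $p_k=\gamma_k/q$, and set $u^\ast=-\nabla pz$. By \eqref{subg}, (F1) and a union bound over a net, $\|u^\ast\|_\infty$ is $\tO(\sqrt{\Gamma_b})$ in every fixed moment, and $\|\nabla u^\ast\|_\infty\le C\|u^\ast\|_\infty/s$. Since $\W_1\le\W_2$,
\begin{equation}\label{cubic}
\E\int|u^\ast|^2\,d(R_X-D)=\tO(\Gamma_b/s).
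\end{equation}
Define $\Xi=\E\frac1N\sum_i|u_i-u^\ast(X_i)|^2$. The bound on $\sqrt\M$ is the triangle inequality.

The quadratic variation of $\tilde Z_k$ and its covariation with $\overline{Z_k}$ both have expected rate $m_k=2\nu q\theta/N$. Stationarity and It\^o's formula give
\[
\E|z_k|^2=\frac{m_k}{2\rho_k}\le\frac1N,\qquad
(2\nu q+\gamma_k)\,\E\overline{z_k}\eta_k=m_k-\E\,\overline{z_k}\,(\nabla\cdot j)_k .
\]
The Riccati identity \eqref{ric} says that $p_k(2\nu q+\gamma_k)=b_k/q$, and hence that $b_k/q+qp_k^2=2p_k\rho_k$. Therefore
\[
\frac{b_k}q\,\E\big(2\operatorname{Re}\overline{z_k}\eta_k-|z_k|^2\big)
=p_km_k+qp_k^2\,\E|z_k|^2-2p_k\operatorname{Re}\E\,\overline{z_k}(\nabla\cdot j)_k .
\]
Here $p_km_k=\theta(b_k-\gamma_k^2)/(Nq)$. Summed over $k$, the last two terms equal $\E\|u^\ast\|_2^2-2\E\frac1N\sum_iu_i\cdot u^\ast(X_i)$. Add $\M$, complete the square, and use \eqref{cubic}.
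\end{proof}

We also need the profile of the controlled swarm to be small on average.

\begin{lem}\label{L1}
$\E\|\Pi\eta\|_1\lesssim r^{-n/2}+r^2\sqrt\M/\nu$.
\end{lem}

\begin{proof}
Apply Duhamel's formula to \eqref{ito} over a time interval of length $r^4/\nu$. The initial term has $L^1$ norm at most $Cr^{-2}\sqrt\A$, whose expectation is $\lesssim r^{-n/2}$. The drift term has expected $L^1$ norm at most
\[
C\int_0^{r^4/\nu}(\nu t)^{-1/2}\sqrt\M\,dt\le Cr^2\sqrt\M/\nu .
\]
Since $\E R_X=D$, the It\^o isometry bounds the variance of the noise term, averaged over a cell $Q$, by $N^{-1}\|1_Q/D(Q)\|_2^2=r^{-n}$. Finally, $\Pi$ is a contraction in $L^1$.
\end{proof}

\begin{prop}\label{lower}
$\lambda\ge w-\Gamma-\tO(\varepsilon)$.
\end{prop}

\begin{proof}
Let $X$ be the optimal stationary process of Lemma~\ref{ground}. Then $\lambda=\E\A+\M\lesssim1$. Lemma~\ref{cells} gives $\E F(\Pi\eta)\lesssim1$ and
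\[
\E\A\ge\E F(\Pi\eta)-\tO(r^2\sqrt\M/\nu).
\]
Choose $s$ within a factor of two of $\ell^{2/7}$, with $L/s\in\Z$, and apply Proposition~\ref{cert} with $b_k=qa_k\le n$.

We use Proposition~\ref{compare} with $\sigma'=\Pi\eta$, with $\zeta=\Pi z$, and with $\sigma$ the profile of a separate sample of independent uniform points. By \eqref{subg} and Bernstein's inequality, $\|\zeta\|_\infty$ and $\|\sigma\|_\infty$ are at most $r^{-n/2}\log N$ with high probability. Also $\E F(\sigma)=w$, $\E\Q(\sigma)=\bar a$ and $\E\Q(\zeta)\le\bar a$. Take expectations in \eqref{cmp}, using \eqref{diag}, Lemma~\ref{L1} and the independence of $\sigma$ and $\sigma'$:
\[
\E F(\Pi\eta)\ge w-\bar a+\sum_{|k|\le1/s}a_k\E\big(2\operatorname{Re}\overline{z_k}\eta_k-|z_k|^2\big)-\tO\big(r^{-n/2}+r^2\sqrt\M/\nu\big).
\]
Add $\M$ and substitute \eqref{certeq}. By Lemma~\ref{weights},
\begin{equation}\label{almost}
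\lambda\ge w-\Gamma_b+\Xi-\tO\Big(sr^{1-n}+s^{-2}r^{2-n}+\frac{\Gamma_b}s+r^{-n/2}+\frac{r^2}\nu\big(\sqrt\Xi+\sqrt{\Gamma_b}\big)\Big).
\end{equation}
Since $|b_k-1|\le Cr^2q$, the bounds \eqref{der} and \eqref{sums} give $\Gamma_b\le\Gamma+Cr^2\ell^{-n}\lesssim\ell^{2-n}$. The term involving $\sqrt\Xi$ is absorbed by $\Xi$, at a price $\tO(r^4\ell^{-4})$. The errors that remain are
\[
r^2\ell^{-n},\quad sr^{1-n},\quad s^{-2}r^{2-n},\quad \ell^{2-n}/s,\quad r^{-n/2},\quad r^4\ell^{-4},\quad r^2\ell^{-1-n/2}.
\]
Up to constants, the largest is $\ell^{-2/7}$ when $n=2$ and $\ell^{-15/14}$ when $n=3$. Both are at most $\varepsilon$.
\end{proof}

\section{Pairwise Feedback / Upper Bound}

Now run the feedback \eqref{pair} on $[0,T]$, with $T=N$, from independent uniform positions. This process is translation invariant. Write $\tilde\beta_k=\beta_kS(rk)$. The feedback is $u_i=U(X_i)$, where $U=-\nabla\tilde\beta G\eta$ has spectrum in $|k|\le2/r$. With $\rho_k=\nu q+\tilde\beta_k$, equation \eqref{ito} reads
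\[
d\eta=-\rho\eta\,dt-\nabla\cdot(U\eta)\,dt+dZ .
\]
Split $\eta=z+v$, where
\[
dz=-\rho z\,dt+dZ,\quad z(0)=\eta(0),\qquad v(t)=-\int_0^te^{-\rho(t-t')}\,\nabla\cdot(U\eta)(t')\,dt' .
\]
We first show that the nonlinear part $v$ stays small. Set
\[
\delta=r^{-n/2}(\log N)^2,\qquad K=\ell^{1-n/2}(\log N)^2,\qquad \|\sigma\|_{-1}^2=\sum_k|\sigma_k|^2/q .
\]

\begin{lem}\label{boot}
With high probability, for all $t\le T$,
\[
\|S_{r/8}\eta\|_\infty\le\delta,\qquad\|U\|_\infty\le K,\qquad\|v\|_{-1}\lesssim Kr^2/\ell^2 .
\]
For each fixed $t\le T$, we also have $\|\Pi\eta(t)\|_\infty\le C\delta$ with high probability.
\end{lem}

\begin{proof}
Define
\[
\|\sigma\|_\sharp=r^{n/2}\|S_{r/8}\sigma\|_\infty+\ell^{n/2-1}\|\nabla\tilde\beta G\sigma\|_\infty ,
\]
and let $\tau$ be the first time at which $\|\eta\|_\sharp\ge(\log N)^2$. Before $\tau$, the first two bounds hold. Moreover, every ball of radius $r$ then has $R_X$-mass at most $C$ times its $D$-mass. To see this, majorize its indicator by a nonnegative function of comparable integral with spectrum in $|k|\le8/r$.

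\emph{The linear part.} Let $g$ have spectrum in $|k|\le16/r$. As in \eqref{qv}, the noise contribution to $\langle g,z(t)\rangle$, stopped at $\tau$, has quadratic variation at most $C\|g\|_2^2/N$. The initial contribution is an average of independent centered variables. They have variance at most $\|g\|_2^2$ and are bounded by $C\sqrt{N/r^n}\,\|g\|_2$, so Bernstein's inequality applies.

Point evaluations of $S_{r/8}z$ and $\nabla\tilde\beta Gz$ have $\|g\|_2^2/N\le Cr^{-n}$ and $\|g\|_2^2/N\le C\ell^{2-n}\log N$, respectively. Take a union bound over a space-time net of mesh $N^{-C}$. Oscillations between net points are negligible, since only $O(N)$ modes are involved and their decay and quadratic variation rates are $O(N)$. With high probability, we obtain $\|z(t)\|_\sharp\le C\log N$ for all $t\le\tau\wedge T$.

\emph{The nonlinear part.} Let $P_\kappa$ be smooth dyadic frequency projections. The symbols $\rho$ and $\tilde\beta$ satisfy the usual derivative estimates, with $\rho$ comparable to $1+\ell^2q$ and $\tilde\beta\le C/(1+\ell^2q)$. By (F2), the kernel of $P_\kappa e^{-\rho t}\nabla$ has $L^1$ norm at most $C\kappa\exp(-t(1+\ell^2\kappa^2)/C)$. So, for $p=2$ and $p=\infty$,
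\begin{equation}\label{vk}
\|P_\kappa v(t)\|_p\le\frac{C\kappa}{1+\ell^2\kappa^2}\,\sup_{t'\le t}\|P_\kappa(U\eta)(t')\|_p .
\end{equation}
Consider times before $\tau$. If $\kappa\le1/r$, then $P_\kappa(U\eta)=P_\kappa(U\,S_{r/8}\eta)$, which is bounded by $CK\delta$. If $\kappa>1/r$, the mass bound on balls gives $\|P_\kappa(U\eta)\|_\infty\le CK(r\kappa)^n$. Its $L^1$ norm is at most $CK$, so its $L^2$ norm is at most $CK(r\kappa)^{n/2}$. Summing \eqref{vk} over $\kappa$, and using $n<4$ for the third estimate,
\[
\|S_{r/8}v\|_\infty\lesssim K\Big(\frac\delta\ell+\frac r{\ell^2}\Big),\qquad
\|\nabla\tilde\beta Gv\|_\infty\lesssim K\Big(\delta+\frac{r^4}{\ell^4}\Big),\qquad
\|v\|_{-1}\lesssim K\Big(\delta+\frac{r^2}{\ell^2}\Big).
\]
Since $\delta\lesssim r^2/\ell^2$, we get the claimed bound on $\|v\|_{-1}$, and also $\|v\|_\sharp\lesssim r/\ell$. Thus $\|\eta\|_\sharp\le C\log N+1<(\log N)^2$ up to time $\tau\wedge T$. By continuity, $\tau>T$ with high probability.

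\emph{Cell counts.} Fix $t$. Let $t_1=r^2(\log N)^2/\nu$ and $t_0=\max(t-t_1,0)$, and put
\[
\tilde X_i=X_i(t_0)+\sqrt{2\nu}\,\big(B_i(t)-B_i(t_0)\big).
\]
If $t_0=0$, these points are independent and uniform. Otherwise they are independent given the past at time $t_0$, with mean empirical measure $e^{\nu t_1\Delta}R_{X(t_0)}$. On $\{\tau>t_0\}$ this measure has density within $2\delta$ of $1$, because the frequencies above $8/r$ are damped faster than any power of $N$.

On $\{\tau>T\}$ we have $|X_i(t)-\tilde X_i|\le Kt_1$. So each cell count of $X(t)$ lies between the counts of $\tilde X$ in that cell shrunk and enlarged by $Kt_1$. This changes the volume by a relative amount $O(Kt_1/r)$, which is at most $\delta$. Bernstein's inequality for these counts finishes the proof.
\end{proof}

\begin{prop}\label{upper}
The expected average cost of \eqref{pair} on $[0,T]$ is at most $w-\Gamma+\tO(\varepsilon)$.
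\end{prop}

\begin{proof}
Let $\bar\E$ denote expectation combined with averaging over $[0,T]$. Define
\[
\|\sigma\|_\ast^2=\sum_k\big(a_k+\tilde\beta_k^2/q\big)|\sigma_k|^2\le4\|\sigma\|_{-1}^2 .
\]
The function $|U|^2$ has spectrum in $|k|\le4/r$. By Lemma~\ref{boot} and \eqref{diag}, we have $\bar\M\lesssim K^2$ and
\begin{equation}\label{quad}
\bar\E\,\Q(\Pi\eta)+\bar\M=\bar\E\|\eta\|_\ast^2+\tO(K^2\delta).
\end{equation}

The quadratic variation of $Z_k$ has the deterministic rate $2\nu q/N$. Hence
\[
\E|z_k(t)|^2=\frac1N\Big(1-\frac{\tilde\beta_k}{\rho_k}\big(1-e^{-2\rho_kt}\big)\Big),
\]
and, by \eqref{sums},
\[
\bar\E\|z\|_\ast^2=\bar a+\frac1N\sum_k\Big[\frac{\tilde\beta_k^2}q-\Big(a_k+\frac{\tilde\beta_k^2}q\Big)\frac{\tilde\beta_k}{\rho_k}\Big]+\tO(\ell^{2-n}/T).
\]
For $|k|\le1/r$ we have $\tilde\beta_k=\beta_k$ and $1+\beta_k^2=2\beta_k\rho_k$. If $a_k$ is replaced by $1/q$, the bracket then equals $-\beta_k^2/q$. By Lemma~\ref{weights}, this replacement costs at most $Cr^2\min(1,(\ell|k|)^{-4})$. For $|k|>1/r$, both the bracket and $\beta_k^2/q$ obey that same bound. Thus \eqref{sums} gives
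\[
\bar\E\|z\|_\ast^2=\bar a-\Gamma+\tO(\varepsilon)\lesssim r^{2-n}.
\]
By Lemma~\ref{boot} and the Cauchy--Schwarz inequality, replacing $z$ by $\eta=z+v$ changes this by $\tO(r^{1-n/2}Kr^2/\ell^2)=\tO(\varepsilon)$. So \eqref{quad} becomes
\begin{equation}\label{quad2}
\bar\E\,\Q(\Pi\eta)+\bar\M=\bar a-\Gamma+\tO(\varepsilon).
\end{equation}

Now apply Proposition~\ref{compare} in the opposite direction. Take $\sigma=\Pi\eta$ at a uniformly random time, and let $\sigma'=\zeta$ be the profile of a separate independent uniform sample. Both are bounded by $C\delta$ with high probability. Taking expectations,
\[
w-\bar\E F(\Pi\eta)\ge\bar a-\bar\E\,\Q(\Pi\eta)-\tO\big(\delta(1+\bar\E F(\Pi\eta))\big).
\]
This first gives $\bar\E F(\Pi\eta)\lesssim1$. Together with \eqref{quad2}, it then gives $\bar\E F(\Pi\eta)+\bar\M\le w-\Gamma+\tO(\varepsilon)$. Finally, Lemmas~\ref{ground} and~\ref{cells}, applied to the time-averaged law, give
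\[
\bar\E\A\le\bar\E F(\Pi\eta)+\tO(r^2K/\nu),
\]
and $r^2K/\nu\lesssim\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{ground}, the cost in Proposition~\ref{upper} is at least $\lambda$. By Proposition~\ref{lower}, both numbers therefore equal $w-\Gamma+\tO(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Return to the original units. If $\omega$ exceeds a large enough power of $\log N$, the right side of \eqref{maineq} is $o(\ell^{2-n}/N)$.

For $n=2$, comparison with an integral gives $N\Gamma=\frac1{2\pi}\log(1/\ell)+O(1)$. By \cite[Theorem 1.1]{GHO}, $Nw=\frac1{4\pi}\log N+O(\log\log N)$. This proves (a) for such $\omega$. For smaller $\omega$, monotonicity in $\ell$ gives $0\le N\lambda\le C\log\log N$, and (a) again follows.

For $n=3$ and $\ell\to0$, convergence of Riemann sums gives
\[
N\ell\,\Gamma\to\frac1{2\pi^2}\int_0^\infty\big(\sqrt{1+t^4}-t^2\big)^2dt .
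\]
Substituting $t^2=\sinh x$ and integrating by parts turns the integral into $2\int_0^\infty e^{-2x}\sqrt{\sinh x}\,dx=\mathrm B(3/4,3/2)/\sqrt2$.
\end{proof}

\section{Geodesic Feedback / Planar Swarm}

\begin{proof}[Proof of Theorem~\ref{two}]
We use the rescaled units. By Corollary~\ref{cor}(a), it suffices to bound the cost below by $\frac1\pi\log\ell-C\log\log N$. We may assume that $\ell$ exceeds any fixed power of $\log N$.

The feedback \eqref{geo} is bounded, measurable, defined almost everywhere, and commutes with translations. Since the noise is nondegenerate, the process has a unique invariant law, which is translation invariant. The long-run cost is the stationary value $\E\A+\M$. Jensen's inequality gives $\M\le\E\A$, so the cost is at least $2\M$. If $\E\A>\log N$ we are done, so assume otherwise.

For smooth $h$, expand $h(M(y))-h(y)$ about $M(y)$ and integrate:
\[
\langle h,\eta\rangle\le-\frac1N\sum_i\nabla h(X_i)\cdot u_i+\tfrac12\|\nabla^2h\|_\infty\A
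\le\frac1N\sum_i|u_i|^2+\frac14\int|\nabla h|^2dR_X+\tfrac12\|\nabla^2h\|_\infty\A .
\]
Apply Proposition~\ref{cert} with $b_k=\Lambda:=\log N$, and with $s$ comparable to a power of $\log N$ to be chosen. Take $h=2Gz$. By \eqref{subg}, $\|\nabla h\|_\infty\lesssim1$ and $\|\nabla^2h\|_\infty\lesssim1/s$ with high probability. As in \eqref{cubic}, we may replace $R_X$ by $D$ in the integral. Thus
\[
\M\ge\sum_{|k|\le1/s}\frac1q\,\E\big(2\operatorname{Re}\overline{z_k}\eta_k-|z_k|^2\big)-\tO(1/s).
\]
The logarithmic factors hidden here and in \eqref{certeq} do not depend on $s$. So we can choose $s$ to make the total error at most $1$. Dividing \eqref{certeq} by $\Lambda$, we find
\[
(1+1/\Lambda)\,\M\ge\frac1N\sum_{|k|\le1/s}\frac{1-\gamma_k^2/\Lambda}q-1 .
\]
All terms of the sum are nonnegative, and \eqref{ric} gives $\gamma_k^2/\Lambda\le\Lambda^{-3}$ for $|k|\ge\Lambda/\ell$. Keeping only those frequencies, we obtain
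\[
\M\ge\frac1{2\pi}\log\frac\ell{\Lambda s}-C\ge\frac1{2\pi}\log\ell-C\log\log N .\qedhere
\]
\end{proof}

\section{Discussion/Conclusion}

For a uniform demand, we have quantified the joint effect of noise and finite swarm size on the tracking model of \cite{EB}. In the plane, optimal feedback replaces the total number of agents in the random matching law by the number within one noise length. In three dimensions, within our range of parameters, it leaves the leading cost unchanged and saves the Foldy energy.

The proofs use their assumptions in specific places. The uniform demand and the torus give translation invariance, which removes a linear term in Proposition~\ref{compare} and makes the Coulomb energy diagonal. We prove nothing for nonuniform or moving demands. The lower bound on $\omega$ pays for estimates that hold simultaneously in all cells. As a result, we do not cover the limit $N\to\infty$ at fixed $\omega$, which is the one treated for the Coulomb gas in \cite{LS}. In three dimensions the answer is expressed through $w$, whose leading constant we do not compute. The exponent $1/(14n)$ is not expected to be sharp. Finally, our guarantee for \eqref{pair} concerns a long finite horizon and independent uniform initial positions, and that feedback uses the positions of all agents.

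\appendices
\section{The Scalar LQ Problem}

Let $q>0$ and $b\ge0$. Consider the system $d\xi=(-\nu q\xi+u)\,dt+\sqrt{2\nu/N}\,dB$ with running cost $b\xi^2+u^2$. Its optimal feedback is $u=-\gamma\xi$, where $\gamma=\sqrt{\nu^2q^2+b}-\nu q$ satisfies
\begin{equation}\label{ric}
\gamma^2+2\nu q\gamma=b,\qquad 0\le\gamma\le\min\Big(\sqrt b,\frac b{2\nu q}\Big).
\end{equation}
The optimal long-run cost is $2\nu\gamma/N=(b-\gamma^2)/(Nq)$, against $b/(Nq)$ without control. For $b=1$ we have $\gamma=\beta_k$, and the saving is the $k$th term of $\Gamma$. Differentiating in $b$ gives
\begin{equation}\label{der}
0\le\partial_b\gamma^2=\frac\gamma{\sqrt{\nu^2q^2+b}}\le\min\Big(1,\frac b{2\nu^2q^2}\Big).
\end{equation}

In the rescaled units, there are at most $CNt^n$ nonzero frequencies with $|k|\le t$. Summing over dyadic shells gives, for $n\in\{2,3\}$ and $1\le\ell\le L$,
\begin{equation}\label{sums}
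\frac1N\sum_k\min\big(1,(\ell|k|)^{-4}\big)\le C\ell^{-n},\qquad
\frac1N\sum_k\frac{\min\big(1,(\ell|k|)^{-4}\big)}{|k|^2}\le C\ell^{2-n}\log N .
\end{equation}
In particular, $\Gamma\le C\ell^{2-n}\log N$.

\begin{thebibliography}{99}
\bibitem{EB} M. Emerick and B. Bamieh, ``Continuum swarm tracking control: A geometric perspective in Wasserstein space,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp. 1367--1374, 2023. arXiv:2303.15638.
\bibitem{BPD} B. Bamieh, F. Paganini, and M. A. Dahleh, ``Distributed control of spatially invariant systems,'' \emph{IEEE Trans. Automat. Control}, vol. 47, 2002.
\bibitem{BJMP} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Automat. Control}, vol. 57, 2012.
\bibitem{DDJ} S. Daudin, F. Delarue, and J. Jackson, ``On the optimal rate for the convergence problem in mean field control,'' \emph{J. Funct. Anal.}, vol. 287, 2024.
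\bibitem{Munoz} S. Munoz, ``The optimal rate of convergence in mean field control via recoupled shadow flows,'' arXiv:2607.11062, 2026.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, pp. 259--264, 1984.
\bibitem{GT} M. Goldman and D. Trevisan, ``Convergence of asymptotic costs for random Euclidean matching problems,'' \emph{Probab. Math. Phys.}, vol. 2, pp. 341--362, 2021.
\bibitem{CLPS} S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro, ``Scaling hypothesis for the Euclidean bipartite matching problem,'' \emph{Phys. Rev. E}, vol. 90, 2014.
\bibitem{AST} L. Ambrosio, F. Stra, and D. Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' \emph{Probab. Theory Relat. Fields}, vol. 173, pp. 433--477, 2019.
\bibitem{GHO} M. Goldman, M. Huesmann, and F. Otto, ``Almost sharp rates of convergence for the average cost and displacement in the optimal matching problem,'' arXiv:2312.07995, 2023.
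\bibitem{FM} S. Feng and G. Mordant, ``Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four,'' arXiv:2609.26597, 2026.
\bibitem{Foldy} L. L. Foldy, ``Charged boson gas,'' \emph{Phys. Rev.}, vol. 124, pp. 649--651, 1961.
\bibitem{LS} E. H. Lieb and J. P. Solovej, ``Ground state energy of the one-component charged Bose gas,'' \emph{Commun. Math. Phys.}, vol. 217, pp. 127--163, 2001. arXiv:cond-mat/0007425.
\bibitem{Sol} J. P. Solovej, ``Upper bounds to the ground state energies of the one- and two-component charged Bose gases,'' \emph{Commun. Math. Phys.}, vol. 266, 2006.
\bibitem{EJB} M. Emerick, J. Jonas, and B. Bamieh, ``Causal tracking of distributions in Wasserstein space: A model predictive control scheme,'' arXiv:2403.15702, 2024.
\bibitem{San} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem{OV} F. Otto and C. Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol. 173, pp. 361--400, 2000.
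\bibitem{Rogers} L. C. G. Rogers, ``Pathwise stochastic optimal control,'' \emph{SIAM J. Control Optim.}, vol. 46, 2007.
\end{thebibliography}

\end{document}
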